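# Cycle-reversal chains for generating multipartite tournaments and other orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the random generation of orientations of a simple $n$-vertex graph $G$ with a given score sequence, using the Markov chain that reverses chordless directed cycles. On complete bipartite graphs this is the switch chain, and on complete graphs it is the triangle-reversal chain. We prove that it mixes in polynomial time, for every score sequence, on every graph with no induced $2K_2$. This covers all multipartite tournaments and all split graphs. The exponent is a large absolute constant. The condition is sharp in the following sense: for a fixed connected graph $H$, the chain mixes rapidly for all scores on all blow-ups of $H$ if and only if $H$ has no induced $2K_2$.

The upper bound comes from a criterion that applies to every graph, every score sequence and every polynomial-size family of allowed cycles. The Metropolis chain mixes rapidly for all arc weights in $[1,n^4]$ if and only if bounded linear costs create only bounded energy barriers.

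## 1 Introduction

Bipartite graphs with given degrees and tournaments with given scores are two instances of one object. The *score sequence* of an orientation of a graph $G$ is its list of outdegrees. A tournament is an orientation of a complete graph. A bipartite graph is encoded by an orientation of a complete bipartite graph, in which edges point one way and non-edges the other. If $G$ is complete multipartite we obtain multipartite tournaments, where two players meet exactly when they belong to different teams.

Reversing a directed cycle changes no score, and reversals of chordless cycles connect all orientations with the same scores. (Wong and Tay [16] treat such connectivity questions for multipartite tournaments and blow-ups.) For which $G$ does the resulting random walk mix rapidly, whatever the scores?

Kannan, Tetali and Vempala [10] studied the two classical cases and proved rapid mixing for regular bipartite graphs and near-regular tournaments. McShine [12] settled all score sequences of tournaments, and her result was extended to the complete signed graphs of types $B$, $C$ and $D$ in [1]. For bipartite graphs, a long line of work reached the $P$-stable sequences [4] and certain unstable ones [5]. Fu, Qin and Wang [6] then settled all bipartite degree sequences, with the optimal worst-case spectral gap. The analogous problem for non-bipartite simple graphs, which we do not treat, is solved in [13]. The proofs in [6] and [12] use the symmetry of the underlying graph. We know of no corresponding result even for tripartite tournaments.

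Call $G$ *$t$-knit* if any two vertex-disjoint paths, with $t$ vertices each, are joined by an edge. The paths need not be induced. The 2-knit graphs are those with no induced $2K_2$. They include complete multipartite graphs, split graphs and complements of chordal graphs. We prove that on a $t$-knit graph the chain mixes in time $n^{O(t)}$ for every score sequence (Corollary 5). The same holds for its Metropolis version with arbitrary arc weights in $[1,n^4]$.

Conversely, if a connected graph $H$ has an induced $2K_2$, then replacing its vertices by suitable independent sets gives instances with exponential mixing time, even without weights (Theorem 6). So we know exactly which connected patterns of play between teams guarantee rapid mixing.

Our second result concerns an arbitrary graph, score sequence and family $\mathcal K$ of allowed cycles. We define a *barrier* $B$, which measures how far uphill one must go when moving between states under a bounded linear cost. Its definition involves no counting. We show that the largest relaxation time over weights in $[1,n^4]$ lies between $n^{2B}/4$ and $128|\mathcal K|^2n^{18B+4}$ (Theorems 1 and 2). Barriers are known to govern Metropolis chains as the temperature tends to zero [8], but the constants there can be exponential in $n$. Here they are polynomial, so the upper bound applies to the uniform distribution.

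Our exponents are large, and we do not improve the running times of [6] and [12] in their two cases. Also, orientations of any graph can already be sampled in polynomial time by reduction to the permanent [9]. Our results concern the direct chain, which needs neither auxiliary states nor annealing.

The proof uses canonical paths, in the manner of Jerrum and Sinclair. The appendix of [10] identifies the obstacle to this method: there can be exponentially more encodings with a few defects than there are states. We bound the number of encodings using a height function on the vertices, and then route the paths according to the heights.

## 2 The Markov chain on orientations

Let $G$ be a simple graph with $n\ge3$ vertices and $m\le n^2/2$ edges. Each edge gives two *arcs*, and $\bar a$ is the reverse of the arc $a$. An orientation $X$ is a set of arcs, $s(X)$ is its score sequence, and $X^R$ is the result of reversing the edges in $R$. Write $D(X,Y)=X\setminus Y$. In this digraph, outdegree minus indegree at $v$ equals $s(X)_v-s(Y)_v$. Hence $D(X,Y)$ splits into directed cycles when the scores agree.

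Fix $s$ such that the set $\Omega$ of orientations with scores $s$ is nonempty. Fix a nonempty family $\mathcal K$ of cycles of $G$. Give each arc a *weight* $\omega(a)\in[1,n^4]$, and let $\pi(X)$ be proportional to $\omega(X)=\prod_{a\in X}\omega(a)$ on $\Omega$. The uniform distribution is the case $\omega\equiv1$. One step from $X$ is as follows.

1. With probability $1/2$, do nothing.
2. Otherwise pick $K\in\mathcal K$ uniformly. If $K$ is directed in $X$, move to $X^K$ with probability $\min\{1,\pi(X^K)/\pi(X)\}$.

The chain is reversible, and the stationary flow across a move from $X$ to $Y$ is
$$Q(X,Y)=\frac{\min\{\pi(X),\pi(Y)\}}{2|\mathcal K|}.$$
Let $\tau$ be the inverse of the spectral gap, with $\tau=1$ if $|\Omega|=1$. Let $\Phi=\min_{0<\pi(S)\le1/2}Q(S,\Omega\setminus S)/\pi(S)$ be the conductance. We use the standard bounds (see [14])
$$\frac1{2\Phi}\le\tau\le\frac2{\Phi^2}.\tag{1}$$
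From any start, the total variation distance to $\pi$ is at most $\varepsilon$ after $\lceil\tau\ln(1/(\varepsilon\pi_{\min}))\rceil$ steps. Here $\ln(1/\pi_{\min})=O(n^2\log n)$.

A *cost* is a function $w$ from arcs to $[-1,1]$ with $w(\bar a)=-w(a)$. Functions on arcs other than $\omega$ are extended to sets by summation. The *energy* of $X$ is $E(X)=-w(X)/2$, so that
$$E(X^R)-E(X)=w(R)\qquad(R\subseteq X).$$
The *barrier* $B=B(G,s,\mathcal K)$ is the least number with the following property. For every cost and all $X,Y\in\Omega$, there is a sequence of moves from $X$ to $Y$ along which the energy is at most
$$\max\{E(X),E(Y)\}+B.$$
If the chain is reducible, $B=\infty$.

**Lemma 1** *Let $b\ge0$. Suppose that, for every cost and every $X\in\Omega$ having a directed cycle of negative cost, there is such a cycle $K$ for which $X^K$ can be reached from $X$ through energies at most $E(X)+b$. Then $B\le b$.*

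**Proof.** First suppose that $E$ has a unique minimizer $X_*$ in $\Omega$. If $X\ne X_*$, then $D(X,X_*)$ contains a negative cycle. Repeated use of the hypothesis therefore leads from $X$ to $X_*$ through energies at most $E(X)+b$. Do the same from $Y$ and join the two paths. Costs with a unique minimizer are dense, and there are finitely many simple paths in $\Omega$, so the general case follows by taking limits. □

### 2.1 Heights.

For an integer vector $a$, let $N(a)$ be the total weight of the orientations with scores $a$. Let $e_v$ be the unit vector at $v$. The next proof exchanges a trail between two configurations, as is done for near-perfect matchings in [9, 11].

**Lemma 2** *If $a_u>b_u$, then*
$$N(a)N(b)\le\sum_{v:\,a_v<b_v}N(a-e_u+e_v)\,N(b+e_u-e_v).$$

**Proof.** Let $X,Y$ have scores $a,b$. Put $D=D(X,Y)$ and $S=\{v:a_v<b_v\}$. Walk from $u$ in $D$, always taking a uniformly random unused out-arc, and stop on reaching $S$. The walk cannot get stuck earlier, because outdegree is at least indegree outside $S$ and is larger at $u$. If its trail $T$ ends at $v$, then $X^T$ and $Y^T$ have scores $a-e_u+e_v$ and $b+e_u-e_v$. Moreover $\omega(X^T)\omega(Y^T)=\omega(X)\omega(Y)$.

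In $D'=D(X^T,Y^T)$, consider a second walk from $u$. It traverses uniformly random unused in-arcs backwards, and stops on reaching $S$ or when stuck. While following $T$, the $j$-th departure from $x$ has probability $1/(\mathrm{out}_D(x)-j+1)$ for the first walk and $1/(\mathrm{in}_{D'}(x)-j+1)$ for the second.

For $x\notin S\cup\{u\}$ we have $\mathrm{in}_{D'}(x)=\mathrm{in}_D(x)\le\mathrm{out}_D(x)$. Also $\mathrm{in}_{D'}(u)=\mathrm{in}_D(u)+1\le\mathrm{out}_D(u)$. So $T$ is at least as likely for the second walk as for the first. The law of the second walk depends only on $(X^T,Y^T)$. Hence the first-walk probabilities of all triples $(X,Y,T)$ producing a given pair sum to at most 1. Summing over these pairs, with their weights, gives the inequality. □

**Lemma 3** *There are real numbers $h_v$ such that, for every integer vector $\delta$ with sum zero,*
$$N(s+\delta)\le N(s)\,n^{\,h\cdot\delta+\|\delta\|_1/2}.$$

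**Proof.** Put $\rho(u,v)=N(s+e_u-e_v)/N(s)$. We claim that
$$\rho(u,v)\rho(v,x)\le\rho(u,x).$$
This is trivial if $v\in\{u,x\}$. Otherwise apply Lemma 2 to $a=s+e_u-e_v$ and $b=s+e_v-e_x$, for which the sum has the single term $v$.

Let $g_u=\sum_x\rho(u,x)\ge1$ and $h_u=\log_ng_u$. Summing the claim over $x$ gives $\rho(u,v)\le n^{h_u-h_v}$.

Now use induction on $\|\delta\|_1$. If $\delta_u>0$, Lemma 2 with $a=s+\delta$ and $b=s$ gives
$$N(s+\delta)\le\sum_{v:\,\delta_v<0}N(s+\delta-e_u+e_v)\,\rho(u,v).$$
There are at most $n$ terms, and each is at most $N(s)\,n^{h\cdot\delta+\|\delta\|_1/2-1}$. □

We fix these *heights* $h_v$. They are used only in the analysis.

### 2.2 Canonical paths.

We need a random decomposition of $D(X,Y)$ into simple cycles which can still be counted when one cycle is partly reversed.

A *layering* of an undirected graph consists of a partition of its edges into cycles and, at each vertex, a linear order on the cycles through it. We require that one linear order of all the cycles induces these local orders. For each layering we fix one such global order. A layering of the graph underlying a digraph is *proper* if at most one of its cycles fails to be directed.

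The case $q=0$ of the next lemma is the Cartier–Foata correspondence [2], in the cycle-popping form of Wilson [15].

**Lemma 4** *Let $D$ be an orientation of a subgraph of $G$. Suppose outdegree minus indegree is $2$ at $q$ vertices, $-2$ at $q$ vertices, and zero elsewhere. Let $2d_v$ be the total degree of $v$. Then $D$ has at most $n^{2q}\prod_vd_v!$ proper layerings. If $q=0$, it has exactly $\prod_vd_v!$, and all their cycles are directed.*

**Proof.** In a proper layering, the unbalanced vertices are exactly the sources and sinks of the non-directed cycle. In particular there is no such cycle if $q=0$.

The *record* of a layering lists, at each vertex $v$ and in the local order, the set of arcs leaving $v$ in each cycle through $v$. All entries are singletons, except for one pair at each source and one empty set at each sink. There are $\binom{d_v+1}2d_v!$ possible lists at a source and $d_v!$ elsewhere. For the upper bound it is thus enough to show that the record determines the layering.

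Take two proper layerings with the same record. Suppose that the first cycle $K$ of one of them is directed. Its arcs are then the first entries of the lists at its vertices. Let $K'$ be the earliest cycle of the other layering that meets $K$. At a common vertex $K'$ supplies the first entry, so it contains the next arc and the next vertex of $K$. Going around $K$ gives $K'=K$.

If instead both layerings begin with their non-directed cycle, these two cycles are equal. Indeed, each consists of the arcs reached from the sources by following first entries. In either case the layerings share a cycle that comes first at all its vertices. Delete it and use induction.

Finally let $q=0$, and order the out-arcs at each vertex arbitrarily. Following first out-arcs leads to a directed cycle. Remove it and repeat. This produces a layering with the chosen orders as its record. □

For an arc $a=(x,y)$ put $\Delta(a)=h_y-h_x$. Let $\gamma(a)$ be the point of $[-9,9]$ nearest to $-\Delta(a)$.

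Assume $B<\infty$. Given $U\in\Omega$ and a directed cycle $C\subseteq U$, consider the cost equal to $\gamma/9$ on $C$ and to $1$ on $U\setminus C$. By the definition of $B$, we can fix a sequence of moves from $U$ to $U^C$ on which every state $U^{F\cup A}$, where $F\subseteq C$ and $A\subseteq U\setminus C$, satisfies
$$\gamma(F)+9|A|\le\max\{0,\gamma(C)\}+9B.\tag{2}$$
Call this sequence the *segment* of $(U,C)$.

The canonical path from $X$ to $Y\ne X$ is random. Choose a proper layering of $D(X,Y)$ uniformly. Reverse its cycles in their global order, each along its segment.

## 3 A criterion for rapid mixing

Let $Z=U^{F\cup A}$ lie on the segment of $(U,C)$ in a canonical path from $X$ to $Y$. Let $U^*\in\Omega$ be obtained from $Y$ by reversing the cycles that precede $C$. Thus $U$ and $U^*$ differ on the same edges as $X$ and $Y$. Put
$$Z'=U^F=Z^A,\qquad W=(U^*)^F.$$
Let $J$ be the set of arcs $a\in W$ that lie on edges of $C$ and have $\Delta(a)<-9$. Our encoding is $\widehat W=W^J$.

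**Lemma 5** *With this notation, the following hold.*

1. *$D(Z',W)$ has the same underlying graph as $D(X,Y)$. It satisfies the hypothesis of Lemma 4 with $q\le|A|$, and the chosen layering is proper for it.*
2. *$\omega(X)\omega(Y)\le n^{4|A|+4|J|}\,\omega(Z)\,\omega(\widehat W)$.*
3. *The vector $s(\widehat W)$ is determined by $Z,A,J$, and $N(s(\widehat W))\le n^{9B-8|A|-8|J|}N(s)$.*

**Proof.** Let $\delta=\sum_{(x,y)\in F}(e_x-e_y)$. Then $s(Z')=s-\delta$ and $s(W)=s+\delta$. The entries of $\delta$ lie in $\{0,\pm1\}$. Since $F\cup A$ is balanced at every vertex, $\|\delta\|_1\le2|A|$. The pair $(Z',W)$ arises from $(X,Y)$ by exchanging the arcs of some whole cycles of the layering and of part of $C$. This proves the first statement.

It also shows that $\omega(Z')\omega(W)=\omega(X)\omega(Y)$. Reversing one edge changes a weight by a factor of at most $n^4$, which gives the second statement.

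For the third, write $s(\widehat W)=s+\delta'$. This vector is determined by $s(W)=2s-s(Z^A)$ and the arc set $J$. We have
$$\tfrac12\|\delta'\|_1\le|A|+|J|,\qquad h\cdot\delta'=-\Delta(F)-\sum_{a\in J}|\Delta(a)|.$$
The edges of $J$ are those of the arcs $a\in F$ with $\Delta(a)<-9$ and of the arcs $a\in C\setminus F$ with $\Delta(a)>9$. Put $\mu=\sum_{a\in C}\max\{\Delta(a)-9,0\}$. Then
$$h\cdot\delta'+9|J|=\gamma(F)-\mu,\tag{3}$$
because an arc $a\in C$ contributes the following amount to each side.

| | $a\in F$ | $a\notin F$ |
|---|---|---|
| $\Delta(a)<-9$ | $9$ | $0$ |
| $-9\le\Delta(a)\le9$ | $-\Delta(a)$ | $0$ |
| $\Delta(a)>9$ | $-\Delta(a)$ | $9-\Delta(a)$ |

Every arc satisfies $\gamma(a)\le-\Delta(a)+\max\{\Delta(a)-9,0\}$, and $\Delta(C)=0$. Hence $\max\{0,\gamma(C)\}\le\mu$. Now (2) and (3) give $h\cdot\delta'\le9B-9|A|-9|J|$, and Lemma 3 finishes the proof. □

**Theorem 1** *For all $G,s,\mathcal K$ and all weights in $[1,n^4]$,*
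$$\tau\le128\,|\mathcal K|^2\,n^{18B+4}.$$

**Proof.** We may assume that $B<\infty$ and $|\Omega|>1$. Draw $X,Y$ independently from $\pi$. Let $L(Z)$ be the probability that $X\ne Y$ and their canonical path visits $Z$.

Fix $Z$. From $A$, $J$ and $\widehat W$ we recover $Z'$ and $W$, and hence the numbers $d_v$ of $D(X,Y)$. By Lemmas 4 and 5 there are then at most $n^{2|A|}\prod d_v!$ possible layerings. Each is chosen by its pair $(X,Y)$ with probability $1/\prod d_v!$.

Given the layering, there are at most $2m\le n^2$ choices for $C$ and its direction in $U$. These determine $F$, by comparison with $Z'$, and hence $U$ and $U^*$. Undoing the earlier cycles gives $X$ and $Y$. By parts 2 and 3 of Lemma 5,
$$
\begin{aligned}
L(Z)&\le n^2\sum_{A,J}n^{2|A|}\,n^{4|A|+4|J|}\,\pi(Z)\,n^{9B-8|A|-8|J|}\\
&\le n^{9B+2}\,\pi(Z)\,(1+n^{-2})^m(1+n^{-4})^{2m}\\
&\le2n^{9B+2}\,\pi(Z),
\end{aligned}
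$$
since $e^{1/2+1/9}<2$.

A move from $Z_1$ to $Z_2$ is therefore used with probability at most
$$\min\{L(Z_1),L(Z_2)\}\le4|\mathcal K|\,n^{9B+2}\,Q(Z_1,Z_2).$$
If $\pi(S)\le1/2$, the path crosses from $S$ to its complement with probability at least $\pi(S)/2$. So $\Phi\ge1/(8|\mathcal K|n^{9B+2})$, and (1) applies. □

### 3.1 The converse.

**Theorem 2** *For all $G,s,\mathcal K$, the supremum of $\tau$ over weights in $[1,n^4]$ is at least $n^{2B}/4$.*

**Proof.** Since $\tau\ge1$, we may assume that $B>0$. Take $0\le b<B$. By Lemma 1 there are a cost $w$, a state $X$ and a negative cycle $K\subseteq X$ such that $X^K\notin S$, where $S$ is the set of states reachable from $X$ through energies at most $E(X)+b$.

For $a\in X$, choose weights with $\omega(\bar a)/\omega(a)=n^{-2w(a)}$ if $a\in K$, and $\omega(\bar a)/\omega(a)=n^{-4}$ otherwise. Then $\pi(X^K)\ge\pi(X)$. So both $S$ and its complement have mass at least $\pi(X)$.

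Let $Y\notin S$ be one move from $S$, so that $E(Y)>E(X)+b$. Write $Y=X^{F\cup A}$ with $F\subseteq K$ and $A\subseteq X\setminus K$. Then $w(F)+|A|>b$, and
$$\pi(Y)/\pi(X)=n^{-2w(F)-4|A|}\le n^{-2b-2|A|}.$$
Each $A$ occurs for at most two states, because distinct states that agree outside the cycle $K$ differ on all of $K$. The total mass of such $Y$ is thus at most $2(1+n^{-2})^mn^{-2b}\pi(X)\le4n^{-2b}\pi(X)$.

The chain is lazy, so $Q(S,\Omega\setminus S)$ is at most half of this mass. Hence $\Phi\le2n^{-2b}$ and $\tau\ge n^{2b}/4$. Let $b$ tend to $B$. □

**Corollary 3** *Consider any family of instances $(G,s,\mathcal K)$ in which $|\mathcal K|$ is polynomially bounded in $n$. The relaxation time is polynomially bounded, uniformly over weights in $[1,n^4]$, if and only if $B$ is bounded on the family.*

## 4 The Markov chain on knit graphs

In this section $G$ is $t$-knit, where $t\ge1$, and $\mathcal K$ is the family of all its chordless cycles. We assume that $G$ has a cycle, since otherwise $|\Omega|=1$.

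A chordless cycle of length at least $2t+2$ contains two disjoint $t$-vertex paths with no edge between them. So every member of $\mathcal K$ has at most $2t+1$ vertices, and $|\mathcal K|\le n^{2t+1}$. For fixed $t$, the family $\mathcal K$ can be listed in polynomial time, and a starting state can be found by a maximum flow computation.

### 4.1 Reversing one cycle.

**Lemma 6** *A directed cycle of length $k$ can be reversed by moves that together involve at most $2k-3$ edges.*

**Proof.** If the cycle is chordless, one move suffices. Otherwise a chord splits it into two shorter cycles, of lengths $k_1+k_2=k+2$. One is directed, and the other becomes directed when the first is reversed. Reversing both restores the chord. By induction at most $(2k_1-3)+(2k_2-3)-1=2k-3$ edges are involved. □

The order of reversals in the next proof is the one used in [10, Section 2.1].

**Lemma 7** *Fix a cost and let $\Lambda\ge0$. Let $K$ be a directed cycle of $X$ such that $K$ and all its subpaths have cost at most $\Lambda$. Then $X^K$ can be reached from $X$ through energies at most $E(X)+3\Lambda+8t$.*

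**Proof.** Write $K=v_0v_1\cdots v_{k-1}$ and put $R=\lfloor(k-2)/(2t)\rfloor$. For $1\le r\le R$, choose an edge between the two paths
$$\{v_i:(r-1)t<i\le rt\}\quad\text{and}\quad\{v_{k-i}:(r-1)t<i\le rt\}.$$
These edges are disjoint, noncrossing chords. They cut $K$ into cycles $f_0,\dots,f_R$, each of length at most $4t$. Direct each $f_r$ consistently with $K$. The $r$-th chord is traversed in opposite directions by $f_{r-1}$ and $f_r$, so in $X$ it agrees with exactly one of them.

Cut the list $f_0,\dots,f_R$ into blocks, making a cut between $f_{r-1}$ and $f_r$ whenever their chord agrees with $f_{r-1}$. Process the blocks from left to right, and the cycles within each block from right to left. At every chord the agreeing cycle comes first. So each $f_r$ is directed when its turn comes, and we reverse it by Lemma 6. Every chord is reversed twice, and the final state is $X^K$.

At any time the finished cycles form an initial part of the list together with at most one further interval. Their net effect is to reverse at most three subpaths of $K$ (or all of $K$) and at most three chords. This adds at most $3\Lambda+3$ to the energy. The cycle in progress adds at most $8t-3$. □

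### 4.2 The barrier and proof of rapid mixing.

Lemma 7 is not enough when the partial sums of the cost along $K$ vary widely. We then move the two ends of a reversed subpath back and forth, keeping their partial sums close. This is a form of the mountain climbing problem [7], which Dyer, Jerrum and Müller [3] applied to the switch chain on perfect matchings.

An additional difficulty here is that the chord joining the two ends must point the right way. We force this by choosing $K$ shortest and by keeping one climber slightly above the other.

Let $(\ell_r)_{r\in\mathbb Z}$ be a sequence of nonnegative integers with period $M\ge2$, such that $\ell_0=0$ and $|\ell_{r+1}-\ell_r|=1$. Call $(a,b)$ *admissible* if $a<b<a+M$ and $\ell_b=\ell_a+1$.

**Lemma 8** *There is a sequence of admissible pairs from $(0,1)$ to $(0,M-1)$ in which every step either changes both coordinates by $\pm1$, or goes from $(0,b)$ to $(0,b+2)$ with $\ell_{b+1}=0$.*

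**Proof.** Let $\Gamma$ be the graph on the admissible pairs with $a\le0$, whose edges are the steps of the first kind.

Suppose $(a,b)$ is admissible, $a'=a\pm1$, $b'=b\pm1$ and $\ell_{b'}=\ell_{a'}+1$. We claim that $(a',b')$ is admissible. The difference $b'-a'$ lies in $[-1,M+1]$, and it is not $0$ or $M$. The value $-1$ would force $(a',b')=(b,a)$, and the value $M+1$ would force $(a',b')=(b-M,a+M)$. In both cases $\ell_{b'}=\ell_{a'}-1$, a contradiction.

Let $u_r\in\{0,1,2\}$ count the indices $r\pm1$ at which $\ell$ exceeds $\ell_r$. For $a<0$ the degree of $(a,b)$ in $\Gamma$ is $u_au_b+(2-u_a)(2-u_b)$, which is even. The degree of $(0,b)$ is $u_b$.

Let $[b_1,b_2]\subseteq[1,M-1]$ be a maximal interval on which $\ell$ is positive. On the component of $(0,b_1)$ the second coordinate stays in this interval, so the component is finite. If $b_1<b_2$, then $(0,b_1)$ has degree 1, and the only other possible vertex of odd degree in its component is $(0,b_2)$. These two vertices are therefore connected. If $b_2<M-1$, a step of the second kind leads to the start of the next such interval. □

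**Theorem 4** *If $G$ is $t$-knit and $\mathcal K$ is its family of chordless cycles, then $B\le100t$ for every score sequence.*

**Proof.** We verify the hypothesis of Lemma 1. Given $w$ and $X$, let $K=v_0\cdots v_{k-1}$ be a negative directed cycle of $X$ with the fewest arcs. Indices of vertices are read modulo $k$.

Raise some of the negative costs on $K$ towards zero until their total over $K$ is zero. Call the resulting cost $\tilde w$, and let $\tilde E$ be its energy, shifted so that $\tilde E(X)=0$. Then $E(Y)-E(X)\le\tilde E(Y)$ for all $Y$. So it suffices to reach $X^K$ while keeping $\tilde E\le100t$.

Let $p(i)$ be the partial sums of $\tilde w$ along $K$, so that $p(i+1)-p(i)=\tilde w(v_i,v_{i+1})$. The function $p$ has period $k$, and we also regard it as a function on the vertices of $K$. Choose $v_0$ so that $p(0)=0=\min p$. The choice of $K$ has the following consequence:
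$$\text{if }v_xv_y\text{ is an edge of }G\text{ and }p(y)-p(x)>1,\text{ then }(v_y,v_x)\in X.\tag{4}$$
Indeed, this edge is a chord, since $p$ changes by at most 1 along an edge of $K$. If $(v_x,v_y)\in X$, then this arc and the part of $K$ from $v_y$ to $v_x$ form a shorter directed cycle. Its $w$-cost is at most $1+p(x)-p(y)<0$, which is impossible.

*Levels.* Put $\kappa=2t+1$. If $p<\kappa-\frac12$ everywhere, Lemma 7 with $\Lambda=\kappa$ finishes the proof. Otherwise $k>2t$. Set $i_0=0$ and $\ell_0=0$. Let $i_{r+1}$ be the first $i>i_r$ such that $|p(i)-\kappa\ell|\le\frac12$ for some integer $\ell\ne\ell_r$, and let $\ell_{r+1}$ be that integer. The steps of $p$ have size at most 1, so $\ell_{r+1}=\ell_r\pm1$. Also $\ell_r\ge0$.

Let $M$ be the last index with $i_M\le k$. Then $M\ge2$, and $\ell_M=0$ because $p(k)=0$. Redefine $i_M=k$, and extend by $i_{r+M}=i_r+k$ and $\ell_{r+M}=\ell_r$. We have
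$$|p(i)-\kappa\ell_r|\le\kappa+\tfrac12\qquad(i_r\le i\le i_{r+1}).\tag{5}$$
This includes $r=M-1$, since $\ell_{M-1}=1$ and $0\le p<\kappa$ on the added stretch. On the window $I_r=\{i:i_r\le i<i_r+t\}$ we have
$$|p(i)-\kappa\ell_r|\le t-\tfrac12.\tag{6}$$

*Checkpoints.* Let $(a,b)$ be admissible. By (6), all $x\in I_a$ and $y\in I_b$ satisfy
$$2\le p(y)-p(x)\le4t.$$
So the two windows give vertex-disjoint $t$-vertex paths. Since $i_a<i_b<i_a+k$, it also follows that $x<y<x+k$.

As $G$ is $t$-knit, we can fix $x\in I_a$ and $y\in I_b$ with $v_xv_y$ an edge. By (4), $v_xv_{x+1}\cdots v_yv_x$ is a directed cycle of $X$. Let $X(a,b)\in\Omega$ be the result of reversing it. Then $\tilde E(X(a,b))\le4t+1$. Lemma 8 supplies a list of checkpoints
$$X,\ X(0,1),\ \dots,\ X(0,M-1),\ X^K.$$

*Moving between checkpoints.* Let $Y,Y'$ be consecutive in this list, and let $D=D(Y,Y')$. If they are defined by the indices $(x,y)$ and $(x',y')$, then $D$ uses only their two chords, edges of $K$ between the indices $x$ and $x'$, and edges of $K$ between $y$ and $y'$. For the first pair, $D$ consists of one chord and edges of $K$ with indices in $[0,i_1+t)$. For the last pair, it consists of one chord and edges of $K$ with indices in $[i_{M-1},k+t)$.

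In every case, the levels of the stretches and windows involved lie among three consecutive integers. By (5) and (6), the values of $p$ at the endpoints of arcs of $D$ lie in an interval of length $4\kappa+1=8t+5$.

An arc $(v,v')\in D$ on an edge of $K$, in either direction, has $\tilde w$-cost exactly $p(v')-p(v)$. For each of the at most two chords, the cost differs from this expression by at most $4t+1$. Consequently, every union of arc-disjoint directed cycles of $D$ costs at most $8t+2$, and every directed path of $D$ costs at most $16t+7$.

Split $D$ into directed cycles and reverse them one at a time by Lemma 7, with $\Lambda=16t+7$. Throughout,
$$\tilde E\le(4t+1)+(8t+2)+3(16t+7)+8t=68t+24\le100t.$$
□

**Corollary 5** *Let $G$ be $t$-knit. For every score sequence and all weights in $[1,n^4]$, the chain that reverses chordless cycles has*
$$\tau\le128\,n^{1804t+6}.$$
*In particular it mixes in polynomial time on all graphs with no induced $2K_2$. For multipartite tournaments this holds with any number of parts of any sizes, and the moves reverse triangles and chordless 4-cycles.*

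**Proof.** Combine Theorems 1 and 4 with $|\mathcal K|\le n^{2t+1}$. □

## 5 Conclusion

Rapid mixing for bipartite graphs and for tournaments follows from one property of the underlying graph: any two disjoint edges are joined by a third. The result also tolerates missing games. Delete from a complete multipartite graph any subgraph of maximum degree $d$. At most $2d$ vertices then miss both ends of a given remaining edge, so the graph is $(2d+1)$-knit and Corollary 5 applies.

We have made no attempt to optimize the exponent. It would be interesting to find the true worst-case relaxation time for multipartite tournaments, as [6] does for bipartite graphs. We also do not know whether Theorem 1 has an analogue for degree-constrained subgraphs of a non-bipartite graph, where odd cycles obstruct the proof of Lemma 3.

## A Appendix: The bottleneck caused by an induced $2K_2$

A *blow-up* of $H$ replaces each vertex by a nonempty independent set and each edge by a complete bipartite graph. The example below perturbs the scores of an acyclic orientation, as is done for half-graphs in [5] and in the appendix of [10].

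**Theorem 6** *Fix a connected graph $H$, and consider the chain that reverses chordless cycles, with $\omega\equiv1$.*

1. *If $H$ has no induced $2K_2$, then $\tau=n^{O(1)}$ for every blow-up of $H$ and every score sequence.*
2. *Otherwise there are arbitrarily large blow-ups of $H$, with score sequences, for which $\tau=2^{\Omega(n)}$.*

**Proof.** No two vertices of $2K_2$ have the same neighborhood. So an induced $2K_2$ in a blow-up comes from one in $H$, and the first part follows from Corollary 5.

For the second part, choose an induced $2K_2$ in $H$ whose edges $ab$ and $cd$ are as close as possible. Their distance is 2, since otherwise the last edge of a shortest path from $ab$ to $cd$ could replace $cd$. After relabeling, some vertex $z$ is adjacent to both $a$ and $c$.

Form $G$ by taking $r$ copies of each of $a,b,c,d$, two copies $z_0,z_1$ of $z$, and one copy of every other vertex. Then $n=4r+O(1)$. List those other vertices first, followed by
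$$z_0,\ a_1,b_1,\dots,a_r,b_r,\ c_1,d_1,\dots,c_r,d_r,\ z_1.$$
Let $O$ direct every edge forwards in this list, and put $s=s(O)-e_{z_0}+e_{z_1}$. Since $O$ is acyclic, the states are exactly the orientations $O^P$, where $P$ is a directed path of $O$ from $z_0$ to $z_1$.

Such a path has at least one inner vertex. Its inner vertices are either all copies of $a,b$ or all copies of $c,d$, so $\Omega$ splits into two classes. Every nonempty set $\{j_1<\dots<j_q\}\subseteq\{1,\dots,r\}$ gives a path
$$z_0,\ a_{j_1},b_{j_1},\ a_{j_2},b_{j_2},\ \dots,\ a_{j_q},\ z_1,$$
and similarly with $c,d$. Each class therefore has at least $2^r-1$ states.

Paths from different classes share no edge, so a move between the classes reverses all edges of both paths. A chordless cycle of $G$ containing two copies of one vertex is a 4-cycle. Hence every move reverses at most $|V(H)|$ edges, which is at most $r/10$ for large $r$.

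A path is determined by its set of inner vertices. So at most $\sum_{j\le r/10}\binom{2r}{j}\le2^{0.6r}$ states of either class can leave it in one move. Applying this to the smaller class gives $\Phi\le2^{0.6r}/(2^r-1)$, and (1) completes the proof. □

The same conductance bound holds for every chain on these states that has uniform stationary distribution and reverses at most $r/10$ edges per step. Allowing longer cycles of any fixed length therefore does not remove the bottleneck.
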